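# A short proof of asymptotic normality of the smoothed MLE in uniform deconvolution

Claude

*Autonomous unpublished manuscript*

When a random variable is observed with additive standard uniform noise, its density can be estimated by smoothing the nonparametric maximum likelihood estimator (MLE) of its distribution function. Suppose that the density has support $[0,M]$ and is continuous and bounded away from zero on $(0,M)$. Groeneboom and Jongbloed (2003) showed that, for a smooth kernel and bandwidths with $h\to0$ and $nh^3\to\infty$, the estimator is asymptotically normal at interior points not congruent to $0$ or $M$ modulo 1. We give an elementary proof, based on a maximum principle. The only results it quotes are the Dvoretzky–Kiefer–Wolfowitz inequality and the central limit theorem. If the density is also bounded, the argument extends to all interior points.

*Key Words and Phrases:* maximum likelihood, kernel smoothing, maximum principle, asymptotic normality.

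## 1 Introduction

In many incomplete data problems the nonparametric MLE is known only through a system of optimality conditions. Limit theory for functionals of the MLE then usually has two stages. First, rates of convergence are derived by empirical process methods. Next, the influence function is modified until the optimality conditions apply to it.

An instance is Theorem 2 of GROENEBOOM and JONGBLOED (2003), on the kernel smoothed MLE in uniform deconvolution. Its proof solves a tridiagonal system for the influence function and constructs a piecewise constant version of the solution, following GESKUS and GROENEBOOM (1997) and VAN DE GEER (2000). The resulting errors are controlled by consistency, an $L_2$ rate, an entropy argument and a local cube root rate, the proof of which is omitted.

We know of no other proof for general support $[0,M]$. For $M\le1$ the problem reduces to the current status model, in which GROENEBOOM, JONGBLOED and WITTE (2010) treat the smoothed MLE, again by piecewise constant approximation. VAN ES (2011) obtains the same limit distribution for a different, explicit estimator, and finds the asymptotic variance of the smoothed MLE in closed form for every $M$. GROENEBOOM and JONGBLOED (2025) also compute this variance, and refer to the 2003 paper for the limit theorem.

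We keep the influence function and the general plan of the 2003 paper, but need none of the tools listed above. An exact identity expresses the main remainder term through the directional derivative of the loglikelihood. To show that this derivative is small, we trap the MLE between two explicit barriers, by examining the point where it would cross a barrier by the largest amount. This step is deterministic, apart from a moment bound for the number of observations in short intervals.

Several of these ideas are familiar elsewhere. Comparison with barriers is the classical method for elliptic equations; see PROTTER and WEINBERGER (1967). Error bounds that widen away from the point of interest occur in KIM and POLLARD (1990) and GROENEBOOM, MAATHUIS and WELLNER (2008). Our Lemma 5 is a local analogue of the theorem of KIEFER and WOLFOWITZ (1976) on the least concave majorant.

Sections 2 and 3 introduce the model and the MLE. The theorem is stated and proved in Section 4. Section 5, which is not needed for that proof, treats the points excluded from the theorem when the density is bounded.

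## 2 The model

We observe $Z_i=X_i+Y_i$, $i=1,\dots,n$, where all $X_i$ and $Y_i$ are independent, $Y_i$ is uniform on $[0,1)$ and $X_i$ has distribution function $F_0$. The following condition is in force throughout.

**(F)** $F_0$ has support $[0,M]$ and a density $f_0$ that is continuous on $(0,M)$, with $c_0=\inf_{(0,M)}f_0>0$.

The distribution $G_0$ of the $Z_i$ has density $g_0(z)=F_0(z)-F_0(z-1)$. This density is continuous, at most 1, and positive exactly on $(0,M+1)$. We discard the null event that some $Z_i$ falls outside this interval. By telescoping,

$$\sum_{z\in x+\mathbb Z}g_0(z)=1,\qquad \sum_{z\in x+\mathbb Z,\ z\le x}g_0(z)=F_0(x).\tag{1}$$

We write $\mathbb G_n$ for the empirical measure of the $Z_i$ and $|I|$ for the length of an interval $I$.

## 3 The maximum likelihood estimator $\hat F_n$

The MLE $\hat F_n$ maximizes

$$l(F)=\int\log\{F(z)-F(z-1)\}\,d\mathbb G_n(z)$$

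over all distribution functions, and is taken to have its mass at the observations. Since $Z_i-1<M$, moving the mass in $(M,\infty)$ to $M$ does not decrease $l$. Nor does it change $\hat F_n$ on $(-\infty,M)$, which is all that matters for estimation at an interior point. So we assume from now on that $\hat F_n$ is a maximizer consisting of finitely many atoms in $(0,M]$. Define

$$\hat g_n(z)=\hat F_n(z)-\hat F_n(z-1),\qquad d\nu=\frac{d\mathbb G_n}{\hat g_n},\qquad R(x)=1-\nu[x,x+1).$$

Here $\hat g_n(Z_i)>0$, because the maximum of $l$ is finite. The next lemma is the usual optimality condition for a mixture likelihood (LINDSAY, 1983).

LEMMA 1. *The function $R$ is nonnegative and vanishes at the atoms of $\hat F_n$. For $I=[x,y)$,*

$$R(y)-R(x)=\nu(I)-\nu(I+1).\tag{2}$$

PROOF. The derivative of $l$ at $\hat F_n$ in the direction of the point mass at $x$ is $-R(x)$, so $R\ge0$. By Fubini's theorem $\int R\,d\hat F_n=1-\int\hat g_n\,d\nu=0$, so $R=0$ at the atoms. Relation (2) is immediate from the definition. □

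## 4 Asymptotic normality of the smoothed MLE

Let $K_h(u)=h^{-1}K(u/h)$ and

$$\hat f_{n,h}(t)=\int K_h(t-x)\,d\hat F_n(x).$$

The kernel is required to satisfy:

**(K)** $K$ is a symmetric probability density that vanishes outside $[-1,1]$. It is absolutely continuous, and $K'$ (taken left-continuous) has bounded variation.

This is weaker than the kernel condition of GROENEBOOM and JONGBLOED (2003), who ask for a bounded second derivative. The following statement therefore contains their Theorem 2.

THEOREM 1. *Assume* (**F**) *and* (**K**), *and let $t\in(0,M)$ satisfy $t\not\equiv0$ and $t\not\equiv M \pmod 1$. With $m=\lceil M\rceil$, define for $x\in[0,1]$ and $k=0,\dots,m$*

$$\theta_{h,t,F_0}(x+k)=\sum_{i=0}^m\{1-F_0(x+i)\}K_h'(t-x-i)-\sum_{i=0}^{k-1}K_h'(t-x-i).\tag{3}$$

*(i) If $n\to\infty$, $h\to0$ and $nh^3\to\infty$, then*

$$(nh^3)^{1/2}\Big\{\hat f_{n,h}(t)-\int K_h(t-x)\,dF_0(x)\Big\}\xrightarrow{\mathcal D}N(0,\sigma^2),$$

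*where*

$$\sigma^2=\lim_{h\downarrow0}h^3\int\theta_{h,t,F_0}^2\,dG_0=F_0(t)\{1-F_0(t)\}\int K'(u)^2\,du>0.\tag{4}$$

*(ii) If $f_0$ is twice differentiable at $t$, then, as $h\downarrow0$,*

$$h^{-2}\Big\{\int K_h(t-x)\,dF_0(x)-f_0(t)\Big\}\to\beta=\tfrac12f_0''(t)\int u^2K(u)\,du.$$

*(iii) If $f_0$ is twice differentiable at $t$ and $h\sim cn^{-1/7}$ with $c>0$, then*

$$n^{2/7}\{\hat f_{n,h}(t)-f_0(t)\}\xrightarrow{\mathcal D}N(\beta c^2,c^{-3}\sigma^2).$$

The proof rests on four lemmas. In them $h=h_n$ is as in (i) and $n$ is sufficiently large; in particular $h<1/2$ and $T=[t-h,t+h]\subset(0,M)$. Constants, written $C$ or implied by $O(\cdot)$, are nonrandom and depend only on $F_0$, $K$ and $t$. Let $\Delta(x)$ be the distance from $x$ to $t+\mathbb Z$, and put

$$W=\{x\in[0,M]:\Delta(x)\le h\},\qquad \varphi(x)=K_h'(t-x).$$

The function $\varphi$ is right-continuous and vanishes outside $T$. Its supremum norm and total variation are $O(h^{-2})$.

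For a distribution function $F$, define

$$\theta_F(z)=\sum_{x\in z+\mathbb Z}\varphi(x)\{1_{\{z\le x\}}-F(x)\}.$$

At most one term is nonzero. The function $\theta_{F_0}$ agrees with (3) on $[0,1]$ and satisfies $\theta_{F_0}(z+1)=\theta_{F_0}(z)-\varphi(z)$, so it agrees with (3) on $[0,m+1]$. Integrating over $x$ and summing over $z\in x+\mathbb Z$, we get from (1)

$$\int\theta_F\,dG_0=\int\varphi\,(F_0-F)\,dx,\qquad \int\theta_{F_0}^2\,dG_0=\int\varphi^2F_0(1-F_0)\,dx.\tag{5}$$

The role of the integrated score function of the 2003 paper is played by

$$\Phi(z)=\sum_{x\in z+\mathbb Z}\varphi(x)\{\hat F_n(z\wedge x)-\hat F_n(z)\hat F_n(x)\}.\tag{6}$$

This function is right-continuous and vanishes outside the closed set $W$. It is a sum of boundedly many translates of $\varphi$, each multiplied by a difference of two distribution functions. Hence $d\Phi$ is a signed measure on $W$, with total mass zero and total variation $O(h^{-2})$.

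LEMMA 2. *We have*

$$\hat f_{n,h}(t)-\int K_h(t-x)\,dF_0(x)=\int\theta_{F_0}\,d(\mathbb G_n-G_0)+\int(\theta_{\hat F_n}-\theta_{F_0})\,d(\mathbb G_n-G_0)+\int_WR\,d\Phi.\tag{7}$$

PROOF. By partial integration and (5), the left side equals $\int\varphi\,(\hat F_n-F_0)\,dx=-\int\theta_{\hat F_n}\,dG_0$. So it suffices to show that $\int\theta_{\hat F_n}\,d\mathbb G_n=-\int R\,d\Phi$.

For $x\in z+\mathbb Z$ we have $\hat F_n(z\wedge x)-\hat F_n((z-1)\wedge x)=1_{\{z\le x\}}\hat g_n(z)$. Hence $\Phi(z)-\Phi(z-1)=\theta_{\hat F_n}(z)\hat g_n(z)$, and Fubini's theorem gives

$$\int\theta_{\hat F_n}\,d\mathbb G_n=\int\{\Phi(z)-\Phi(z-1)\}\,d\nu(z)=\int\nu[x,x+1)\,d\Phi(x)=-\int R\,d\Phi.\qquad\square$$

The main task is thus to show that $\sup_WR=o_p(\sqrt{h/n})$. Set

$$a=n^{-1/3},\qquad\epsilon=a^{4/5}h^{1/5}.$$

The condition $nh^3\to\infty$ means that $a/h\to0$. Therefore

$$a=o(\epsilon),\qquad\epsilon=o(h),\qquad\epsilon^2=(a/h)^{1/10}\sqrt{h/n}=o\big(\sqrt{h/n}\big).\tag{8}$$

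We shall find that, on $W$, the error $\hat F_n-F_0$ is of order at most $\epsilon$ and $R$ is of order at most $\epsilon^2$. Away from $W$ we allow a larger error, measured by the 1-periodic function

$$\rho(x)=\epsilon+\kappa\,(\Delta(x)-2h)_+,\qquad\kappa=\frac{c_0}{c_0+3}.$$

It has Lipschitz constant $\kappa$, and $\rho\le\kappa<1$ for large $n$.

For an interval $J$, let $\omega(J)$ be the supremum of $|\mathbb G_n(I)-G_0(I)|$ over all intervals $I\subset J$. Define

$$\eta_n=\sup_{x\in\mathbb R}\frac{a+\{F_0(x+a)-F_0(x-a)\}+a^{-1}\omega[x-a,x+a]}{\rho(x)}.$$

LEMMA 3. *If $|J|\ge1/n$, then $E\,\omega(J)^6\le C(|J|/n)^3$. Moreover, $\eta_n\to0$ in probability.*

PROOF. We may assume $G_0(J)>0$. Let $N$ be the number of observations in $J$. Given $N$, they form a sample from $G_0$ conditioned on $J$. Let $D$ be the supremum distance between the empirical and true distribution functions of this sample ($D=0$ if $N=0$). Then

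$$n\,\omega(J)\le2ND+|N-EN|.$$

The inequality of DVORETZKY, KIEFER and WOLFOWITZ (1956) states that $P(\sqrt N D>u\mid N)\le Ce^{-2u^2}$ for all $u>0$, with a universal $C$. Hence $E(ND)^6\le C\,EN^3$. Now $N$ is binomial with mean at most $n|J|$, and $n|J|\ge1$. So both $EN^3$ and $E(N-EN)^6$ are $O((n|J|)^3)$, which proves the first assertion.

If $|y-x|\le a$, then $[x-a,x+a]\subset[y-2a,y+2a]$ and $\rho(y)\le2\rho(x)$. Averaging over such $y$ gives

$$\sup_x\Big(\frac{\omega[x-a,x+a]}{a\rho(x)}\Big)^6\le\frac1{2a}\int_{-1}^{M+2}\Big(\frac{2\,\omega[y-2a,y+2a]}{a\rho(y)}\Big)^6dy,$$

since the integrand vanishes outside $[-1,M+2]$. As $(a/n)^3=a^{12}$, the expectation of the right side is at most

$$Ca^5\int_{-1}^{M+2}\rho(y)^{-6}\,dy=O\big(a^5(h\epsilon^{-6}+\epsilon^{-5})\big)=O\big((a/h)^{1/5}\big)\to0.$$

It remains to treat the nonrandom part of the ratio defining $\eta_n$. By the assumption on $t$, we can fix $\delta>0$ with $2\delta<\Delta(0)\wedge\Delta(M)$, and then $f_0$ is bounded on $\{\Delta\le2\delta\}$. Where $\Delta(x)\le\delta$, the nonrandom part is therefore $O(a/\epsilon)$. Elsewhere $\rho(x)\ge\kappa\delta/2$, and it tends to zero uniformly because $F_0$ is uniformly continuous. □

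The next two lemmas are deterministic. The first is the maximum principle. Its idea is that at a point $\tau$ where $\hat F_n$ exceeds a barrier by the largest amount, $\hat g_n$ is too large at $\tau$ relative to its value at $\tau+1$. The likelihood could then be increased by moving mass from $\tau$ to the right.

LEMMA 4. *There is a constant $\eta_0\in(0,1]$ such that, on the event $\{\eta_n\le\eta_0\}$,*

$$|\hat F_n(x)-F_0(x)|\le2\rho(x)\quad\text{for all }x\in\mathbb R.$$

PROOF. Define

$$b(x)=F_0(x)\{1-F_0(x)\}+\big(1-\operatorname{dist}(x,[0,M])\big)_+,\qquad F_\pm=F_0\pm\rho b.$$

Since $0\le b\le2$, it suffices to prove $F_-\le\hat F_n\le F_+$. The function $b$ is chosen so that, for $x\in[0,M]$,

$$\begin{aligned}\gamma(x)&:=g_0(x+1)\{b(x)-b(x-1)\}-g_0(x)\{b(x+1)-b(x)\}\\&\phantom{:}=g_0(x)g_0(x+1)\{g_0(x)+g_0(x+1)\}+g_0(x+1)(1-x)_++g_0(x)(x+1-M)_+.\end{aligned}$$

Here we used $v(1-v)-u(1-u)=(v-u)(1-u-v)$. All three terms are nonnegative. The first is positive on $(0,M)$, the second at $0$ and the third at $M$. By continuity, $\min_{[0,M]}\gamma>0$.

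From $|b(y)-b(x)|\le|F_0(y)-F_0(x)|+|y-x|$ and the properties of $\rho$, we get

$$|(\rho b)(y)-(\rho b)(x)|\le\kappa|F_0(y)-F_0(x)|+3\kappa|y-x|.$$

On $[0,M]$ the right side is at most $|F_0(y)-F_0(x)|$, by the choice of $\kappa$. So $F_+$ and $F_-$ are nondecreasing on $[0,M]$. The same bound and the definition of $\eta_n$ give, for all $x\in\mathbb R$,

$$|F_\pm(y)-F_\pm(x)|\le3\eta_n\rho(x),\qquad|a^{-1}\mathbb G_n(I)-g_0(x)|\le3\eta_n\rho(x),\tag{9}$$

whenever $|y-x|\le a$ and $I\subset[x-a,x+a]$ is an interval of length $a$.

*Upper bound.* Suppose that $\hat F_n(x)>F_+(x)$ for some $x$. Any such $x$ lies in $[0,M)$, and replacing it by the last atom in $[0,x]$ does not decrease $\hat F_n-F_+$. So $\hat F_n-F_+$ attains its maximum over $\mathbb R$ at an atom $\tau$. For $z\in I=[\tau,\tau+a)$ this implies

$$\begin{aligned}\hat g_n(z)&\ge\hat F_n(\tau)-\hat F_n(\tau-1+a)\ge F_+(\tau)-F_+(\tau-1+a)=:p,\\ 0\le\hat g_n(z+1)&\le\hat F_n(\tau+1+a)-\hat F_n(\tau)\le F_+(\tau+1+a)-F_+(\tau)=:q.\end{aligned}$$

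By Lemma 1, $\nu(I)-\nu(I+1)=R(\tau+a)\ge0$. Hence

$$p\,\mathbb G_n(I+1)\le q\,\mathbb G_n(I).\tag{10}$$

Indeed, this is trivial if $p<0$, and otherwise $p\,\mathbb G_n(I+1)\le pq\,\nu(I+1)\le pq\,\nu(I)\le q\,\mathbb G_n(I)$.

On the other hand, put $r=\rho(\tau)=\rho(\tau\pm1)$. By (9),

$$\begin{aligned}p&=g_0(\tau)+r\{b(\tau)-b(\tau-1)\}+O(\eta_nr),& a^{-1}\mathbb G_n(I)&=g_0(\tau)+O(\eta_nr),\\ q&=g_0(\tau+1)+r\{b(\tau+1)-b(\tau)\}+O(\eta_nr),& a^{-1}\mathbb G_n(I+1)&=g_0(\tau+1)+O(\eta_nr).\end{aligned}$$

For $\eta_n\le1$ it follows that

$$p\,\mathbb G_n(I+1)-q\,\mathbb G_n(I)=ar\{\gamma(\tau)+O(\eta_n)\}.\tag{11}$$

If $\eta_0$ is small enough, this is positive, contradicting (10).

*Lower bound.* Suppose that $\hat F_n(x)<F_-(x)$ for some $x$. Then $x\in[0,M)$ and $\hat F_n(x)<1$. Passing to the first atom to the right of $x$, we see that $\sup(F_--\hat F_n)=F_-(\tau)-\hat F_n(\tau-)$ for some atom $\tau$. For $z\in I=[\tau-a,\tau)$ this implies

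$$0\le\hat g_n(z)\le F_-(\tau)-F_-(\tau-1-a)=:p,\qquad\hat g_n(z+1)\ge F_-(\tau+1-a)-F_-(\tau)=:q.$$

Now $\nu(I)-\nu(I+1)=-R(\tau-a)\le0$, so (10) holds with the inequality reversed. But (11) holds with $-\gamma$ in place of $\gamma$, and we again have a contradiction. □

LEMMA 5. *On the event $\{\eta_n\le\eta_0\}$ we have $\sup_WR=O(\epsilon^2)$.*

PROOF. Let $x\in W$. By (8), the interval $[x-5\epsilon/c_0,x]$ lies in $\{\Delta\le2h\}$. It therefore avoids $0$ and lies in $[0,M]$. On this interval $F_0$ increases by at least $5\epsilon$, while $|\hat F_n-F_0|\le2\epsilon$. So it contains an atom $\tau$ of $\hat F_n$. Put $I=[\tau,x)$.

On all integer translates of $I$ we have $\rho=\epsilon$, and $f_0$ is bounded there. Hence, for $j=0,1$,

$$\hat g_n=g_0(x+j)+O(\epsilon)\ \text{ on }I+j,\qquad\mathbb G_n(I+j)=g_0(x+j)|I|+O(\epsilon^2).\tag{12}$$

The first relation follows from Lemma 4. For the second, cut $I+j$ into $O(\epsilon/a)$ intervals of length at most $a$, and note that $\mathbb G_n$ and $G_0$ differ by at most $a\epsilon$ on each.

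Since $W$ stays in a fixed compact subset of $(0,M)$, both $g_0(x)$ and $g_0(x+1)$ are bounded away from zero. So (12) gives $\nu(I+j)=|I|+O(\epsilon^2)$ for $j=0,1$. By Lemma 1, $R(x)=\nu(I)-\nu(I+1)=O(\epsilon^2)$. □

PROOF OF THEOREM 1. Formula (4) follows from (5) on substituting $x=t-hu$. Multiply (7) by $(nh^3)^{1/2}$. The first term on the right becomes the sum of the independent variables $(h^3/n)^{1/2}\theta_{F_0}(Z_i)$. By (5) they have mean zero, and their variances add up to $\sigma^2+o(1)$. They are bounded by $C(nh)^{-1/2}\to0$, so Lindeberg's theorem gives the limit $N(0,\sigma^2)$.

For the other two terms we may assume $\eta_n\le\eta_0$, by Lemma 3. Lemma 5 and (8) show that the third term is

$$(nh^3)^{1/2}\,O(h^{-2}\epsilon^2)=O\big(\epsilon^2\sqrt{n/h}\big)\to0.$$

In the second term, $(\theta_{\hat F_n}-\theta_{F_0})(z)=-\sum_k\psi(z+k)$, where $\psi=\varphi\,(\hat F_n-F_0)$. On $T$ we have $|\hat F_n-F_0|\le2\epsilon=O(h)$, so both $F_0$ and $\hat F_n$ increase by $O(h)$ there. Hence $\psi$ has total variation $O(h^{-1})$. Only boundedly many intervals $T-k$ meet $[0,M+1]$. By partial integration and Lemma 3, the second term is thus bounded in absolute value by

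$$C(nh^3)^{1/2}h^{-1}\sum_k\omega(T-k)=(nh)^{1/2}\,O_p\big(\sqrt{h/n}\big)=O_p(h).$$

This proves (i).

For (ii), insert the expansion $f_0(t-hu)=f_0(t)-huf_0'(t)+\frac12h^2u^2f_0''(t)+o(h^2)$, valid uniformly for $|u|\le1$, into $\int K(u)f_0(t-hu)\,du$, and use the symmetry of $K$. Part (iii) follows from (i) and (ii), since $n^{2/7}(nh^3)^{-1/2}\to c^{-3/2}$ and $n^{2/7}h^2\to c^2$. □

## 5 The excluded points

GROENEBOOM and JONGBLOED (2003) expected their restriction on $t$ to be unnecessary. We can confirm this for bounded densities, and so in particular for densities that are continuous on the closed interval $[0,M]$.

THEOREM 2. *Assume* (**F**) *and* (**K**), *and let $f_0$ be bounded. Then statements (i)–(iii) of Theorem 1 hold for every $t\in(0,M)$.*

PROOF. The restriction on $t$ was used only for the nonrandom part of $\eta_n$, which is now $O(a/\epsilon)$ everywhere, and in Lemma 5. It is therefore enough to show that $\int R\,d\Phi=O(h^{-2}\epsilon^2)$ on $\{\eta_n\le\eta_0\}$. We claim that, uniformly in $x\in W$,

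$$\hat F_n(x)R(x)=O(\epsilon^2)\ \text{ if }x\le t+h,\qquad\{1-\hat F_n(x)\}R(x)=O(\epsilon^2)\ \text{ if }x\ge t-h.\tag{13}$$

Let $x\le t+h$. As in Lemma 5, there is an atom $\tau\in[x,x+5\epsilon/c_0]$, and (12) holds for $I=[x,\tau)$. Since $g_0(x+1)$ is bounded away from zero, $\nu(I+1)=|I|+O(\epsilon^2)$. Since $R(x)=\nu(I+1)-\nu(I)\ge0$, both $R(x)$ and $\nu(I)$ are $O(\epsilon)$. Then (12) gives

$$g_0(x)\nu(I)=\mathbb G_n(I)+O(\epsilon^2)=g_0(x)|I|+O(\epsilon^2),$$

and hence $g_0(x)R(x)=O(\epsilon^2)$. We have $F_0\le Cg_0$ on $[0,M]$, because $g_0=F_0$ on $[0,1]$ and $g_0\ge c_0$ on $[1,M]$. Thus $\hat F_n(x)\le Cg_0(x)+2\epsilon$, and the first half of (13) follows. For the second half take $I=[\tau,x)$ with $\tau\in[x-5\epsilon/c_0,x]$, interchange the roles of $I$ and $I+1$, and use $1-F_0(x)\le Cg_0(x+1)$.

The term with $x=z+k$ in (6) equals $\hat F_n(z)\Psi_k(z)$ if $k\ge0$ and $\{1-\hat F_n(z)\}\Psi_k(z)$ if $k<0$, where

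$$\Psi_k(z)=\begin{cases}\varphi(z+k)\{1-\hat F_n(z+k)\},&k\ge0,\\ \varphi(z+k)\hat F_n(z+k),&k<0.\end{cases}$$

Each $\Psi_k$ vanishes outside $T-k$ and has total variation $O(h^{-2})$. The measure $R\,d\hat F_n$ is zero by Lemma 1, so the product rule gives

$$\int R\,d\Phi=\sum_{k\ge0}\int R\hat F_n\,d\Psi_k+\sum_{k<0}\int R\,(1-\hat F_n)\,d\Psi_k.$$

Only points of $W$, and boundedly many $k$, contribute. By (13) the right side is $O(h^{-2}\epsilon^2)$. □

## 6 Concluding remarks

The limit theorem has been reduced to the identity (7) and the maximum principle of Lemma 4. The latter exploits two features of uniform noise. Each term of the likelihood depends on a difference of two values of $F$, which makes comparison with a barrier possible. These two values are exactly one unit apart, so the barrier can be localized by a periodic factor.

The condition $nh^3\to\infty$ is what leaves room for the scale $\epsilon$ in (8), and no sharp rate for $\hat F_n$ is required. The argument does not determine the limit distribution of $\hat F_n(t)$ itself for $M>1$, which is the subject of a conjecture in GROENEBOOM and JONGBLOED (2025).
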